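# Generic and Maximal Triple Ranks of Third Order Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Chen, Bakshi and Zhang proved that the triple rank of a third order tensor is at most the middle value of its Tucker rank. We show that the correct bound for Tucker rank $(n_1,n_2,n_3)$ is governed by
$$\gamma=\sqrt{\frac{n_1n_2n_3-1}{n_1+n_2+n_3-3}}.$$
When the three dimensions are comparable, every real or complex tensor has triple rank at most $\gamma+O(1)$, and some tensor has triple rank at least $\gamma$. For a set of formats of density one, we prove that the generic triple rank is exactly $\lceil\gamma\rceil$. In particular, every $n\times n\times n$ tensor has triple rank at most $\lceil (n+1)/\sqrt3\rceil+3$, and a generic complex one has triple rank exactly $\lceil\sqrt{(n^2+n+1)/3}\rceil$ for all but $O(\log N)$ values of $n\le N$.

## 1. Introduction

Low rank decompositions are a basic tool for compressing and recovering third order tensors. For each decomposition, one wants to know how large the rank must be to represent a generic tensor, and how large it must be to represent every tensor. For the CP rank of cubical tensors, the first question was answered by Strassen and Lickteig [11, 8]. The second was recently answered asymptotically by Buczyński and Michałek [4].

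The triple decomposition of Qi, Chen, Bakshi and Zhang [10] writes $\mathcal X=(x_{ijt})$ as
$$x_{ijt}=\sum_{p,q,s=1}^r a_{iqs}b_{pjs}c_{pqt}. \tag{1}$$
The least such $r$ is the triple rank $\operatorname{TriRank}(\mathcal X)$. Their main theorem [10, Theorem 3.4] bounds it by the middle value of the Tucker rank. For $n\times n\times n$ tensors this gives $n$, whereas counting parameters only forces about $n/\sqrt3$.

Decomposition (1) is also the tensor network on a triangle with equal bond dimensions [12]. Bernardi, De Lazzari and Gesmundo [2] gave an upper bound for the dimension of tensor network varieties, which implies that the generic triple rank is at least $\gamma$. Bernardi and Gesmundo [3] determined the triangular varieties when one tensor dimension equals two, and showed that their dimensions can fall short of the parameter count. We know of no earlier determination of the generic triple rank when all three dimensions are large and comparable.

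We prove two results. Put
$$\tau(n_1,n_2,n_3)=\sqrt{\frac{n_1n_2n_3}{n_1+n_2+n_3}}.$$
First, every real or complex tensor with Tucker ranks $n_1\ge n_2\ge n_3$ satisfies
$$\operatorname{TriRank}(\mathcal X)\le\min\Big\{\lceil\sqrt{n_2n_3}\,\rceil,\ m+\lceil n_1/m\rceil+1\Big\},\qquad m=\lceil\tau(n_1+1,n_2+1,n_3+1)\rceil$$
(Theorem 4.2). This bound never exceeds the bound $n_2$ of [10]. It is optimal up to an additive constant when $n_1/n_3$ is bounded, and up to a factor $1+O(n_3^{-1/2})$ for all formats.

Second, when $n_1/n_3\le\kappa$, the generic triple rank lies between $\lceil\gamma\rceil$ and $\lceil\sqrt{\gamma^2+c_\kappa}\,\rceil$, where $c_\kappa$ depends only on $\kappa$ (Theorem 5.3). Before rounding, these bounds differ by $O(1/n_3)$. They therefore give the exact value for almost all formats.

Several ideas in the proofs come from earlier work. To reach every tensor, we use a zero of the parametrization at which the differential is surjective, as in [4, Lemma 2.1]. Splitting one factor to prove that a differential is surjective is a standard technique for secant varieties [8, 1]. Sums of subspaces of the form (2) below occur in the study of generic subrank [5]. There the three subspaces can be chosen independently, whereas here they are built from the same three matrices. This dependence costs about $3r^2$ dimensions, and the exact result requires a construction that loses no more.

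Section 2 contains the definitions and the lower bound. Section 3 constructs surjective sums of few Kronecker products. Sections 4 and 5 treat the maximal and the generic triple rank, and Section 6 discusses what remains open.

## 2. Triple Decomposition and Related Tensor Ranks

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $V_\nu=\mathbb F^{n_\nu}$, and let $\sigma=n_1+n_2+n_3$. Whenever $\gamma$ appears, we assume $\sigma>3$. A subset of $[n]=\{1,\dots,n\}$ also denotes the coordinate subspace that it spans. A product $I\otimes J$ of two coordinate subspaces is called a *rectangle*. Tensor factors are reordered when needed.

Regard the factors in (1) as $r\times r$ matrices $A=(A_{qs})$, $B=(B_{sp})$, $C=(C_{pq})$ with entries in $V_1,V_2,V_3$, and multiply entries by the tensor product. Then (1) reads
$$\mathcal X=\Phi_r(A,B,C):=\operatorname{tr}(ABC).$$
The Tucker rank of $\mathcal X$ is the triple of ranks of its unfoldings. Applying the Tucker factor matrices to the entries of $A,B,C$ shows that the triple rank of $\mathcal X$ is at most that of its Tucker core [10, Theorem 3.4]. Hence a bound for the format $n_1\times n_2\times n_3$ holds for all tensors of Tucker rank $(n_1,n_2,n_3)$. The triple rank is also invariant under permutations of the modes.

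**Definition 2.1.** Subspaces $U_{12}\subseteq V_1\otimes V_2$, $U_{23}\subseteq V_2\otimes V_3$ and $U_{31}\subseteq V_3\otimes V_1$ form a *cover* if
$$U_{12}\otimes V_3+U_{23}\otimes V_1+U_{31}\otimes V_2=V_1\otimes V_2\otimes V_3. \tag{2}$$

Write $\langle AB\rangle$ for the span of the entries of $AB$. Since $\Phi_r$ is trilinear, its differential at $(A,B,C)$ is surjective if and only if $\langle AB\rangle,\langle BC\rangle,\langle CA\rangle$ form a cover.

**Definition 2.2.** For a given format, $\operatorname{MaxTri}_{\mathbb F}$ is the largest triple rank of a tensor over $\mathbb F$. The *generic triple rank* $\operatorname{GenTri}$ is the least $r$ for which the differential of $\Phi_r$ is surjective at some point.

The minors of the differential are integer polynomials, so $\operatorname{GenTri}$ does not depend on $\mathbb F$. Over $\mathbb C$, it is the triple rank of all tensors in a nonempty Zariski open set. Equivalently, it is the least $r$ such that every complex tensor is a limit of tensors of triple rank at most $r$. Over $\mathbb R$, it is the least triple rank that occurs with positive probability.

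The following lower bound is the triangle case of the count in [2]. We include a short proof.

**Proposition 2.3.** We have $\tau\le\gamma\le\operatorname{GenTri}\le\operatorname{MaxTri}_{\mathbb F}$.

**Proof.** The first inequality is equivalent to $\sigma\le 3n_1n_2n_3$, and the last follows from Sard's theorem.

For the middle one, work over $\mathbb C$ and assume $n_3\ge2$. Write $x_{ijt}=\operatorname{tr}(A_iB_jC_t)$ with scalar matrices. The tensor is unchanged by
$$(A_i,B_j,C_t)\mapsto(g_1A_ig_2^{-1},\,g_2B_jg_3^{-1},\,g_3C_tg_1^{-1}).$$
On a dense set of parameters we can thus arrange that $A_1=B_1=I$, that $C_1$ is diagonal, and that $(C_2)_{1s}=1$ for $s\ge2$. This leaves $(\sigma-3)r^2+1$ parameters. If the differential is surjective somewhere, this number is at least $n_1n_2n_3$. ∎

We shall repeatedly use the following fact. If finitely many vectors depend polynomially on parameters in a vector space, then the condition that they span a given ambient space is Zariski open. Finitely many such conditions can be satisfied simultaneously if each can be satisfied separately.

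## 3. Sums of Few Kronecker Products

**Definition 3.1.** The *width* of a linear map $\mathbb F^{m'}\otimes\mathbb F^m\to V\otimes V'$ is the least number of Kronecker products $\varphi\otimes\psi$ whose sum is that map. An *$(m,w)$-space* is the image of a map of width at most $w$ defined on $\mathbb F^m\otimes\mathbb F^m$.

Equivalently, the $(m,w)$-spaces are the spaces $\langle AB\rangle$, where $A$ is an $m\times w$ matrix with entries in $V$ and $B$ is a $w\times m$ matrix with entries in $V'$. In particular, they are parametrized by a vector space. Width is subadditive under sums and submultiplicative under composition.

The largest rank of a map of given width is the quantum max-flow of the bridge graph, studied in [6]. We need surjectivity for arbitrary dimensions and for several targets at once. The construction below uses the wrap-around rule from scheduling [9].

**Lemma 3.2.** Suppose that $b_t\ge m$ for all $t$ and that $\sum_t a_tb_t\le m'm$. Then there is a surjection
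$$\mathbb F^{m'}\otimes\mathbb F^m\to\bigoplus_t\mathbb F^{a_t}\otimes\mathbb F^{b_t}$$
whose $t$-th component has width at most $\lceil b_t/m\rceil+1$.

**Proof.** Number coordinates from zero. Let $\xi_{\mu m+\nu}=e_\mu^*\otimes e_\nu^*$ for $0\le\mu<m'$ and $0\le\nu<m$, and let $\xi_j=0$ for $j\ge m'm$. Assign disjoint integer intervals in $[0,m'm)$ to the pairs $(t,x)$ with $0\le x<a_t$, the interval of $(t,x)$ having length $b_t$.

Fix $t$ and put $b=b_t$. Write the first point of the interval of $(t,x)$ as $\mu_xm+o_x$ with $0\le o_x<m$. For $0\le y<b$, define the output coordinate $(t,x,y)$ to be
$$\begin{cases}\xi_{\mu_xm+y+b}+\varepsilon^{2(o_x-y)-1}\,\xi_{\mu_xm+y},& y<m,\\[2pt] \xi_{\mu_xm+y},& y\ge m.\end{cases}$$
After multiplication by a suitable power of $\varepsilon$, this functional has a limit as $\varepsilon\to0$. The limit is $\xi_{\mu_xm+y+b}$ if $y<o_x$, and $\xi_{\mu_xm+y}$ if $y\ge o_x$. As $y$ varies, these indices run once through the interval of $(t,x)$. Thus all the limits are linearly independent, and the map is surjective for small $\varepsilon\ne0$.

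The terms involving $\varepsilon$ form one Kronecker product, because their coefficient is $\varepsilon^{2o_x}\varepsilon^{-2y-1}$. The remaining terms are $\xi_{\mu_xm+z(y)}$, where $z(y)\in[m,m+b)$ does not depend on $x$. Those with $\lfloor z(y)/m\rfloor=j$ equal $e^*_{\mu_x+j}\otimes e^*_{z(y)-jm}$, so they form one Kronecker product. Finally, $1\le j\le\lceil b/m\rceil$. ∎

**Corollary 3.3.** An $a\times b$ rectangle with $ab\le m^2$ is an $(m,w)$-space for $w=\lceil\max\{a,b\}/m\rceil+1$.

**Proof.** If $a,b\le m$, one Kronecker product suffices. Otherwise apply Lemma 3.2, exchanging the factors if necessary. ∎

We also need to pack several subspaces without wasting any dimensions. For given $m$ and $K$, a *piece* of $V\otimes V'$ is a subspace of one of two kinds:

- a rectangle with both sides at most $Km$;
- a *thin* subspace, that is, a subspace of dimension at most $Km$ contained in $L\otimes V'$ or in $V\otimes L$, where $\dim L\le K$.

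**Lemma 3.4.** For every positive integer $K$ there is an integer $w(K)$ with the following property. If $m\ge K^2+1$, then every sum of at most $K$ pieces whose dimensions add up to at most $m^2$ is an $(m,w(K))$-space.

**Proof.** A thin piece of dimension $e$ is the image of $\mathbb F^e\otimes\mathbb F^1$ or $\mathbb F^1\otimes\mathbb F^e$ under a map of width at most $K$. So it suffices to map $\mathbb F^m\otimes\mathbb F^m$ onto a direct sum of at most $K$ spaces $\mathbb F^{a_t}\otimes\mathbb F^{b_t}$, where $a_t,b_t\le Km$ and $\sum a_tb_t\le m^2$, with components of width bounded in terms of $K$.

Let $c=\lfloor m/(K^2+1)\rfloor$, so that $c\ge m/(2K^2+2)$. For $0\le x<c$, concatenate all rows of all the rectangles whose row index is congruent to $x$ modulo $c$. This gives $c$ long rows. The number of rows taken from rectangle $t$ is $\lfloor a_t/c\rfloor+1$ if $x<(a_t\bmod c)$, and $\lfloor a_t/c\rfloor$ otherwise. Hence the long rows fall into at most $K+1$ groups, each with a common layout. Their lengths differ by at most $K^2m$, so each is at most
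$$m^2/c+K^2m\le(3K^2+2)m.$$

Pad every long row shorter than $m$ to length $m$. If any padding occurs, then all lengths are at most $(K^2+1)m$, so the total length is still at most $m^2$. Lemma 3.2 gives a surjection onto the direct sum of the groups, with components of width at most $3K^2+3$.

It remains to undo the concatenation. Fix a group, a rectangle $t$ and an integer $\lambda$. Returning the appropriate segment of each long row $x$ of that group to row $x+\lambda c$ of rectangle $t$ is a single Kronecker product. At most $2K(K^2+1)$ values of $\lambda$ occur. Thus the composite surjection has components of width bounded in terms of $K$. ∎

## 4. The Maximal Triple Rank

**Lemma 4.1.** If three $(m,w)$-spaces form a cover, then $\operatorname{MaxTri}_{\mathbb F}\le m+w$.

**Proof.** Write the spaces as $\langle A'B''\rangle$, $\langle B'C''\rangle$ and $\langle C'A''\rangle$, where $A',B',C'$ are $m\times w$ and $A'',B'',C''$ are $w\times m$. For variable $m\times m$ blocks $A_0,B_0,C_0$, put
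$$A=\begin{pmatrix}0&A''\\A'&A_0\end{pmatrix},\qquad B=\begin{pmatrix}0&B''\\B'&B_0\end{pmatrix},\qquad C=\begin{pmatrix}0&C''\\C'&C_0\end{pmatrix}.$$
Then
$$\operatorname{tr}(ABC)=\operatorname{tr}(A_0B'C'')+\operatorname{tr}(A''B_0C')+\operatorname{tr}(A'B''C_0)+\operatorname{tr}(A_0B_0C_0).$$
As a function of $(A_0,B_0,C_0)$, this vanishes at zero, and its linear part is surjective by (2). By the submersion theorem, its image contains a neighborhood of zero. The set of tensors of triple rank at most $m+w$ is closed under scaling, so it is the whole space. ∎

**Theorem 4.2.** Let $\mathcal X$ be a nonzero tensor over $\mathbb F$ whose Tucker ranks, in decreasing order, are $n_1,n_2,n_3$. Let $m=\lceil\tau(n_1+1,n_2+1,n_3+1)\rceil$. Then
$$\operatorname{TriRank}(\mathcal X)\le\min\Big\{\lceil\sqrt{n_2n_3}\,\rceil,\ m+\lceil n_1/m\rceil+1\Big\}.$$
The same bound holds for all tensors of format $n_1\times n_2\times n_3$.

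**Proof.** It suffices to prove the last assertion.

Let $r=\lceil\sqrt{n_2n_3}\rceil$. We claim that $V_2\otimes V_3$ is an $(r,r)$-space. This is clear if $n_2\le r$. It is also clear if $n_3=1$, since every map $\mathbb F^r\otimes\mathbb F^r\to V_2\otimes\mathbb F$ has width at most $r$. In the remaining case $r<n_2\le r^2/2$. Then $r\ge3$ and $\lceil n_2/r\rceil+1\le r$, so Corollary 3.3 applies. Thus $\langle BC\rangle=V_2\otimes V_3$ for some $r\times r$ matrices $B,C$, and the linear map $A\mapsto\operatorname{tr}(ABC)$ is surjective. This proves the first bound.

For the second, put $\bar n_\nu=n_\nu+1$, $\bar\sigma=\sigma+3$ and $w=\lceil n_1/m\rceil+1$. By Corollary 3.3, every rectangle of area at most $m^2$ in a product of two of the $V_\nu$ is an $(m,w)$-space. Choose $J\subseteq[n_2]$ and $L\subseteq[n_3]$ with
$$|J^c|=\min\{n_2,\lfloor m^2/n_3\rfloor\},\qquad |L^c|=\min\{n_3,\lfloor m^2/n_2\rfloor\}.$$
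Both $J^c\otimes V_3$ and $V_2\otimes L^c$ are $(m,w)$-spaces. By openness, a single $(m,w)$-space $U_{23}$ satisfies
$$U_{23}+J\otimes V_3=U_{23}+V_2\otimes L=V_2\otimes V_3. \tag{3}$$
Since $m^2\ge\bar n_1\bar n_2\bar n_3/\bar\sigma$, we have
$$|J|\le\frac{\bar n_2(\bar n_2+\bar n_3)}{\bar\sigma},\qquad |L|\le\frac{\bar n_3(\bar n_2+\bar n_3)}{\bar\sigma}.$$
Choose $I\subseteq[n_1]$ of size $\lfloor\bar n_1\bar n_3/(\bar n_2+\bar n_3)\rfloor$. Then $|I^c|<\bar n_1\bar n_2/(\bar n_2+\bar n_3)$. Hence the rectangles $U_{12}=I\otimes J$ and $U_{31}=L\otimes I^c$ have area at most $m^2$. By (3), the spaces $U_{12},U_{23},U_{31}$ form a cover, and Lemma 4.1 completes the proof. ∎

**Corollary 4.3.** Let $n_1\ge n_2\ge n_3$ and $n_1\le\kappa n_3$. Then
$$\tau\le\operatorname{MaxTri}_{\mathbb F}\le\min\big\{\tau+3\kappa+3,\ (1+10n_3^{-1/2})\,\tau\big\}.$$
For the format $n\times n\times n$,
$$\Big\lceil\sqrt{(n^2+n+1)/3}\,\Big\rceil\le\operatorname{MaxTri}_{\mathbb F}\le\big\lceil(n+1)/\sqrt3\,\big\rceil+3.$$

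**Proof.** The format $1\times1\times1$ is trivial. For the others, the lower bounds follow from Proposition 2.3. The cubical upper bound is immediate from Theorem 4.2.

The function $\tau$ is increasing in each variable and homogeneous of degree one, and $n_2n_3/3\le\tau^2\le n_2n_3$. Therefore
$$m+\lceil n_1/m\rceil+1\le\tau+\tau/n_3+n_1/\tau+3.$$
The right side is at most $\tau+\sqrt\kappa+\sqrt3\kappa+3$. If $n_1\le n_2\sqrt{n_3}$, it is also at most $(1+10n_3^{-1/2})\tau$, because $n_1/\tau\le3\tau/\sqrt{n_3}$ and $1\le\sqrt3\,\tau/n_3$. If $n_1>n_2\sqrt{n_3}$, use the first bound of Theorem 4.2 together with
$$\sqrt{n_2n_3}=\tau\sqrt{1+(n_2+n_3)/n_1}\le(1+n_3^{-1/2})\tau. \qquad ∎$$

**Example 4.4.** The largest triple rank of a real $100\times100\times100$ tensor lies between $59$ and $62$. The bound of [10] is $100$.

## 5. The Generic Triple Rank

Lemma 4.1 keeps the off-diagonal blocks fixed. In a format of size about $n$, this discards a number of parameters of order $n^2$, which changes $r$ by a constant. We now give a construction that falls short of the count in Proposition 2.3 by only $O(n)$ dimensions.

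### 5.1 A Degeneration and a Covering Lemma

Let $d,w,p$ be positive integers, and put
$$m=dp,\qquad r=d+w+m,\qquad h=d^2.$$
Note that $hp^2=m^2$. Suppose that each $[n_\nu]$ contains pairwise disjoint sets $H_\nu,S_\nu,T_\nu,P_\nu,Q_\nu$ with
$$|H_\nu|=h,\qquad |S_\nu|=|T_\nu|=dw,\qquad |P_\nu|=|Q_\nu|=p.$$
For $(\mu,\nu)=(1,2),(2,3),(3,1)$, define
$$\Lambda_{\mu\nu}=\big((H_\mu\cup S_\mu)\otimes Q_\nu\big)\oplus\big(P_\mu\otimes(H_\nu\cup T_\nu)\big).$$
Each of these spaces has dimension $2(d+w)m$.

**Lemma 5.1.** If there are $(m,w)$-spaces $W_{\mu\nu}$ such that the three spaces $\Lambda_{\mu\nu}+W_{\mu\nu}$ form a cover, then $\operatorname{GenTri}\le r$.

**Proof.** Split the matrix indices into sets $D$, $E$ and $M=D\times[p]$, of sizes $d,w,m$. Put
$$A(\varepsilon)=\begin{pmatrix}A_{DD}&\varepsilon^2A_{DE}&\varepsilon A_{DM}\\ \varepsilon^2A_{ED}&0&A_{EM}\\ \varepsilon A_{MD}&A_{ME}&0\end{pmatrix}.$$
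Let the entries of $A_{DD}$, $A_{ED}$ and $A_{DE}$ be bases of $H_1$, $S_1$ and $T_1$, respectively. Given bases $(\pi_l)$ of $P_1$ and $(\chi_l)$ of $Q_1$, set
$$(A_{MD})_{(i,l),j}=\delta_{ij}\pi_l,\qquad (A_{DM})_{j,(i,l)}=\delta_{ij}\chi_l.$$
Define $B(\varepsilon)$ and $C(\varepsilon)$ in the same way in modes 2 and 3. Choose the six remaining blocks so that
$$W_{12}=\langle A_{ME}B_{EM}\rangle,\qquad W_{23}=\langle B_{ME}C_{EM}\rangle,\qquad W_{31}=\langle C_{ME}A_{EM}\rangle.$$

Five blocks of $A(\varepsilon)B(\varepsilon)$ are as follows.

| Block | Value | Span of the entries of the lowest order term |
|---|---|---|
| $DM$ | $\varepsilon A_{DD}B_{DM}+O(\varepsilon^2)$ | $H_1\otimes Q_2$ |
| $EM$ | $\varepsilon^3A_{ED}B_{DM}$ | $S_1\otimes Q_2$ |
| $MD$ | $\varepsilon A_{MD}B_{DD}+O(\varepsilon^2)$ | $P_1\otimes H_2$ |
| $ME$ | $\varepsilon^3A_{MD}B_{DE}$ | $P_1\otimes T_2$ |
| $MM$ | $A_{ME}B_{EM}+O(\varepsilon^2)$ | $W_{12}$ |

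Thus $\langle A(\varepsilon)B(\varepsilon)\rangle$ contains vectors that converge to a spanning set of $\Lambda_{12}+W_{12}$. The same holds cyclically. Spanning is an open condition, so the differential of $\Phi_r$ is surjective for small $\varepsilon\ne0$. ∎

The next lemma covers a slab, with exact control of the dimensions used.

**Lemma 5.2.** Let $Y,Z_0\subseteq[s]$, and let $\Lambda\subseteq Y\otimes\mathbb F^t$ be spanned by coordinate tensors. Let $k$ be an integer, and put
$$\ell=\dim\big(\Lambda\cap(Z_0\otimes\mathbb F^t)\big),\qquad z=\lfloor(k+\ell)/t\rfloor+2.$$
Assume that
$$|Z_0|+3\le z\le s-|Y|. \tag{4}$$
Then for every $a\ge1$ there are subspaces $U\subseteq\mathbb F^a\otimes\mathbb F^s$ and $U'\subseteq\mathbb F^s\otimes\mathbb F^t$ with
$$\dim U\le\lceil a(k+\ell)/t\rceil,\qquad \dim U'=st-k,$$
such that
$$U\otimes\mathbb F^t+\mathbb F^a\otimes U'=\mathbb F^a\otimes\mathbb F^s\otimes\mathbb F^t. \tag{5}$$
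They have the form
$$U=(\mathbb F^a\otimes Z)\oplus\Theta,\qquad U'=\big((Z\cup L)^c\otimes\mathbb F^t+\Lambda\big)\oplus\Theta',$$
where $Z\supseteq Z_0$ and $L$ are disjoint subsets of $[s]$, $|L|=3$, $\Theta\subseteq\mathbb F^a\otimes L$ and $\Theta'\subseteq L\otimes\mathbb F^t$.

**Proof.** By (4), we can choose disjoint sets $Z\supseteq Z_0$ and $L$, of sizes $z-3$ and $3$, such that $Z\setminus Z_0$ and $L$ avoid $Y$. Put $b=k+\ell-(z-3)t$ and $e=\lceil ab/t\rceil$. Then $t\le b<2t$, so Lemma 3.2 gives a surjection
$$\sum_{l\in L}\varphi_l\otimes\psi_l:\ \mathbb F^e\otimes\mathbb F^t\to\mathbb F^a\otimes\mathbb F^b.$$
In particular, the map $\psi:L\otimes\mathbb F^t\to\mathbb F^b$ defined by $e_l\otimes v\mapsto\psi_l(v)$ is surjective. Let
$$\Theta=\Big\{\sum_{l\in L}\varphi_l(v)\otimes e_l:\ v\in\mathbb F^e\Big\},\qquad\Theta'=\ker\psi.$$
The map $\mathrm{id}\otimes\psi$ sends $\Theta\otimes\mathbb F^t$ onto $\mathbb F^a\otimes\mathbb F^b$, and its kernel is $\mathbb F^a\otimes\Theta'$. So the left side of (5) contains $\mathbb F^a\otimes L\otimes\mathbb F^t$. It contains all the other coordinate tensors by the definitions of $U$ and $U'$.

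Finally, $\dim U\le a(z-3)+e=\lceil a(k+\ell)/t\rceil$, and $U'$ has codimension $(z-3)t-\ell+b=k$. ∎

### 5.2 The Main Theorem

**Theorem 5.3.** For every $\kappa\ge1$ there is a constant $c_\kappa$ such that every format with $\sigma>3$ and $\max n_\nu\le\kappa\min n_\nu$ satisfies
$$\left\lceil\sqrt{\frac{n_1n_2n_3-1}{n_1+n_2+n_3-3}}\,\right\rceil\le\operatorname{GenTri}\le\left\lceil\sqrt{\frac{n_1n_2n_3-1}{n_1+n_2+n_3-3}+c_\kappa}\,\right\rceil.$$

**Proof.** The lower bound is Proposition 2.3. For the upper bound, we construct a cover as in Lemma 5.1. We split $[n_1]$ into five classes. Two are covered by $U_{12}$ and $U_{23}$, and two by $U_{31}$ and $U_{23}$. The fifth has bounded size and uses all three spaces, which lets us adjust their dimensions finely.

*Step 1: parameters.* We may assume that $\kappa$ is an integer. Put $n=\min n_\nu$ and
$$\delta=\frac1{3\kappa},\quad d=12\kappa^2,\quad h=d^2,\quad f=2h+2,\quad g=6\kappa f,\quad K=2g\kappa.$$
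Consider an integer $r$ with
$$\sqrt{\gamma^2+c}\le r\le\tau+3, \tag{6}$$
where $c\ge0$ will be chosen in Step 5. Until then, all implied constants and the meaning of "$n$ large" depend only on $\kappa$, and not on $c$.

Choose $w\in[w(K),w(K)+d)$ such that $d$ divides $r-w$. Put
$$m=r-d-w,\qquad p=m/d,\qquad u=m^2+2(d+w)m,\qquad k=n_2n_3-u.$$
Let $\theta=n_1/\sigma$, so that $\delta\le\theta\le1-2\delta$. We have $r=\tau+O(1)$ and $n/\sqrt3\le\tau\le\kappa n/\sqrt3$. Thus, for $n$ large,
$$n/2\le m\le\kappa n,\qquad p\le\delta n/4,$$
and each of $m^2,u,r^2$ equals $\theta n_2n_3+O(n)$. In particular, the sets $H_\nu,\dots,Q_\nu$ exist. Moreover, every rectangle, and every subspace supported on at most $g$ coordinates of one factor, is a piece for these $m$ and $K$.

*Step 2: the five classes.* Let $a'$ be the largest integer such that
$$\beta:=\frac{a'k+p(k+hp)}{n_2}+2\le u-fn_3.$$
Put
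$$x=\lfloor u-\beta\rfloor,\qquad y=gn_3-x,\qquad a=n_1-2p-g-a'.$$
Since $0<k/n_2\le n_3$, we have
$$fn_3\le x\le(f+1)n_3,\qquad u-1<\beta+x\le u. \tag{7}$$
Also,
$$a'=\frac{n_1n_2}{n_2+n_3}-p+O(1),\qquad a=\frac{n_1n_3}{n_2+n_3}-p+O(1).$$
Both numbers are at least $3\delta n/4-O(1)$. Hence there is a partition
$$[n_1]=I\sqcup P_1\sqcup I'\sqcup Q_1\sqcup G$$
with $|I|=a$, $|I'|=a'$, $|G|=g$, and with $S_1\subseteq I$, $T_1\subseteq I'$, $H_1\subseteq G$.

*Step 3: the first four classes.* Apply Lemma 5.2 four times, with $\Lambda=\Lambda_{23}$, the integer $k$, and the following data.

| $\mathbb F^a$ | $\mathbb F^s$ | $\mathbb F^t$ | $Z_0$ | $\ell$ | Resulting $U$ |
|---|---|---|---|---|---|
| $I$ | $V_2$ | $V_3$ | $Q_2$ | $0$ | $U_I$ |
| $P_1$ | $V_2$ | $V_3$ | $H_2\cup T_2$ | $hp$ | $U_{P_1}$ |
| $I'$ | $V_3$ | $V_2$ | $P_3$ | $0$ | $U_{I'}$ |
| $Q_1$ | $V_3$ | $V_2$ | $H_3\cup S_3$ | $hp$ | $U_{Q_1}$ |

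Take $Y=H_2\cup S_2\cup P_2$ in the first two cases and $Y=H_3\cup T_3\cup Q_3$ in the last two. In each case $z=(1-\theta)s+O(1)$, while $|Y|$ and $|Z_0|$ are at most $\delta n/4+O(1)$. So (4) holds for $n$ large.

Each resulting space $U'$ has dimension $u$. It is the direct sum of $\Lambda_{23}$, at most three rectangles, and one thin piece. These pieces have total dimension $u-\dim\Lambda_{23}=m^2$. By Lemma 3.4, each $U'$ is therefore the sum of $\Lambda_{23}$ and an $(m,w)$-space.

*Step 4: the class $G$.* Here we split the second mode. Since $\delta g=2f\ge f+1$, (7) gives $y\ge(1-\delta)gn_3$. Hence
$$\frac{gm^2}{y}\le\frac{\theta n_2}{1-\delta}+O(1)\le(1-\delta)n_2+O(1).$$
So we can partition $[n_2]=Q_2\sqcup J\sqcup J'$ into nonempty sets with $|J'|=\lfloor gm^2/y\rfloor$. Apply Lemma 5.2 three times, with $\Lambda=H_1\otimes P_3\subseteq G\otimes V_3$ and with $y$ in place of $k$.

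| $\mathbb F^a$ | $\mathbb F^s$ | $\mathbb F^t$ | $Z_0$ | $\ell$ | Resulting $U$ |
|---|---|---|---|---|---|
| $Q_2$ | $G$ | $V_3$ | $H_1$ | $hp$ | $U_{Q_2}$ |
| $J$ | $G$ | $V_3$ | $\emptyset$ | $0$ | $U_J$ |
| $J'$ | $V_3$ | $G$ | $\emptyset$ | $0$ | $U_{J'}$ |

In the first two cases take $Y=H_1$. Condition (4) holds because
$$h+3\le g-f+1\le z\le g-f+h+2=g-h.$$
In the third case take $Y=P_3$. Then $3\le z\le(1-\delta/2)n_3+2\le n_3-p$ for $n$ large.

In each case $U'$ is spanned by $H_1\otimes P_3$ and $x-hp$ further vectors of $G\otimes V_3$. Condition (5) is open in these vectors. Hence one space $\Omega$, with $H_1\otimes P_3\subseteq\Omega\subseteq G\otimes V_3$ and $\dim\Omega\le x$, satisfies (5) in all three cases. Adding the three identities gives
$$(U_{Q_2}+U_J)\otimes V_3+G\otimes U_{J'}+\Omega\otimes V_2=G\otimes V_2\otimes V_3. \tag{8}$$
The space $U_{J'}$ is the direct sum of two pieces, and its dimension is at most $\lceil|J'|y/g\rceil\le m^2$. So it is an $(m,w)$-space.

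*Step 5: the cover and its dimensions.* Define
$$U_{12}=U_I\oplus U_{P_1}\oplus(U_{Q_2}+U_J),\qquad U_{31}=U_{I'}\oplus U_{Q_1}\oplus\Omega.$$
By the choices of $Z_0$ and $\Omega$, these spaces contain $\Lambda_{12}$ and $\Lambda_{31}$, respectively.

Put $U_{23}=\Lambda_{23}+W_{23}$, where $W_{23}$ ranges over the $(m,w)$-spaces. Condition (2) splits into five open conditions on $W_{23}$, one for each class of $[n_1]$. Each can be satisfied, by Step 3 and (8). So some $W_{23}$ makes $U_{12},U_{23},U_{31}$ a cover.

By (7), $\dim U_{31}\le\beta+x\le u$. To bound $\dim U_{12}$, use $hp^2=m^2$ and $|J'|y\ge gm^2-y$. They give
$$n_3\dim U_{12}\le(a+p)k+2m^2+n_2y-gm^2+O(n).$$
On the other hand, (7) gives
$$n_2u=(a'+p)k+m^2+n_2x+O(n).$$
Add these relations, using $a+a'+2p=n_1-g$, $x+y=gn_3$ and $n_2n_3-m^2=k+O(n)$. We obtain
$$n_3\dim U_{12}+n_2u\le n_1k+3m^2+O(n).$$
Since $u$ and $m^2$ both equal $r^2+O(n)$, it follows from (6) that
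$$n_3(\dim U_{12}-u)\le n_1n_2n_3-(\sigma-3)r^2+O(n)\le-c(\sigma-3)+O(n).$$
Fix $c$, depending only on $\kappa$, so that the right side is negative. Then $\dim U_{12}\le u$.

The space $\Lambda_{12}$ has a complement in $U_{12}$ that is a direct sum of at most six pieces. Two rectangles and a thin piece come from $U_I$, a rectangle and a thin piece come from $U_{P_1}$, and one thin piece lies in $G\otimes V_2$. Their total dimension is at most $u-\dim\Lambda_{12}=m^2$. By Lemma 3.4, $U_{12}=\Lambda_{12}+W_{12}$ for an $(m,w)$-space $W_{12}$. The same argument applies to $U_{31}$. Lemma 5.1 now gives $\operatorname{GenTri}\le r$.

Finally, for $n$ large we have $\gamma\le\tau+1$, and $r=\lceil\sqrt{\gamma^2+c}\rceil$ satisfies (6). This proves the upper bound for all but finitely many formats with the given $\kappa$. Enlarging $c$ to a suitable $c_\kappa$ covers the rest. ∎

By the reduction to the Tucker core, every complex tensor of Tucker rank $(n_1,n_2,n_3)$ is a limit of tensors whose triple rank obeys the upper bound of Theorem 5.3. We next show that the two bounds almost always coincide.

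**Corollary 5.4.**

1. For each $\kappa$, all but finitely many formats with $\max n_\nu\le\kappa\min n_\nu$ satisfy $\operatorname{GenTri}\in\{\lceil\gamma\rceil,\lceil\gamma\rceil+1\}$.
2. The generic triple rank of $n\times n\times n$ tensors equals $\lceil\sqrt{(n^2+n+1)/3}\,\rceil$ for all but $O(\log N)$ values of $n\le N$.
3. We have $\operatorname{GenTri}=\lceil\gamma\rceil$ for all but $o(N^3)$ formats in $[N]^3$.

**Proof.** Part 1 is immediate from Theorem 5.3. Call a format *exceptional* if $\operatorname{GenTri}\ne\lceil\gamma\rceil$. By Theorem 5.3, an exceptional format with $\max n_\nu\le\kappa\min n_\nu$ satisfies
$$0\le\lceil\gamma\rceil^2-\gamma^2<c_\kappa. \tag{9}$$

For an exceptional cube, let $e=\lceil\gamma\rceil$. Then $j=3e^2-(n^2+n+1)$ is an integer in $[0,3c_1)$, and
$$(2n+1)^2-12e^2=-(4j+3).$$
For each $j$, the solutions of this Pell equation lie in finitely many orbits under multiplication by the unit $7+2\sqrt{12}$. So only $O(\log N)$ of them have $n\le N$. This proves part 2.

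For part 3, fix integers $\kappa$ and $T$, and consider formats $\mathbf n\in[N/\kappa,N]^3$. By (9), $\gamma(\mathbf n)$ is within $O(1/N)$ of an integer if $\mathbf n$ is exceptional. Let $\tau_1$ be the partial derivative of $\tau$ in its first variable. It is analytic, nonconstant and homogeneous of degree zero. Differentiating $\gamma$ shows that, uniformly for $1\le t\le T$,
$$\gamma(\mathbf n+(t,0,0))-\gamma(\mathbf n)=t\,\tau_1(\mathbf n/N)+O(1/N).$$
The set
$$\Sigma=\{\mathbf x\in[1/\kappa,1]^3:\ t\,\tau_1(\mathbf x)\in\mathbb Z\text{ for some }t\in[T]\}$$
is compact and has measure zero. If $\mathbf n$ and $\mathbf n+(t,0,0)$ are both exceptional formats in the box, then $\mathbf n/N$ lies in any prescribed neighborhood of $\Sigma$ once $N$ is large. So there are $o(N^3)$ such $\mathbf n$.

The remaining exceptional formats in the box are more than $T$ apart on each line in the first direction, so there are at most $N^2(N/T+1)$ of them. At most $3N^3/\kappa$ formats of $[N]^3$ lie outside the box. The upper density of exceptional formats is thus at most $1/T+3/\kappa$. Letting $T,\kappa\to\infty$ proves part 3. ∎

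## 6. Concluding Remarks

For comparable dimensions, we have determined the largest triple rank up to an additive constant, over both $\mathbb R$ and $\mathbb C$. We have also determined the generic triple rank exactly for almost all formats.

The constant in Theorem 5.3 cannot be independent of $\kappa$. Take the format $2\times n\times n$ with $n=r^2-r+2$ and $r\ge3$. By [3, Theorem 1.1(2)], a general pencil in the image of $\Phi_r$ has repeated eigenvalues, whereas a generic $n\times n$ pencil does not. Thus $\operatorname{GenTri}>r$, although $r^2-\gamma^2>r-3$.

Two questions remain open for cubes. We do not know whether the formula in Corollary 5.4(2) holds for every large $n$. Our argument does not cover, for example, the solutions of $n^2+n+1=3r^2$, where the parameter count has no slack. We also do not know the exact maximal triple rank. By Corollary 4.3, it exceeds the generic triple rank by at most four for every $n$.
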